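\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\figurename}{Algorithm}

\title{A Short Proof for Communication Efficient\\Checking of Sum Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Hübschle-Schneider and Sanders showed that, given random hash functions, a
  distributed aggregation by key can be checked with a number of transmitted
  words that is independent of the input size. Their theorem covers every
  associative and commutative operation $\oplus$ on fixed-width integers with
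  neutral element $0$ and $x\oplus y\neq x$ for $y\neq0$. We give a short proof
  with the same bound in the same model. It rests on one observation: once all
  other keys have been placed in buckets, a wrong key has at most one placement
  that goes undetected. No random modulus, counting of hash functions, or
  separate amplification step is needed. We also show that the theorem would be
  false for unbounded integers. There, $\oplus$ must be cancellative, and our
  proof covers this case whenever partial sums fit into a constant number of
  words.
\end{abstract}

\section{Introduction}

Big Data frameworks spread their work over many machines, and a programming
error or a flipped bit on any of them can corrupt the result unnoticed. A
\emph{checker} guards against this by examining the input and the output of an
operation. To be useful, it should communicate far less than the operation
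itself. Hübschle-Schneider and Sanders~\cite{HS18} designed such checkers for
many common operations. Their main theorem concerns sum aggregation, in which
all values that share a key are combined by a reduce function~$\oplus$. Their
checkers for averages and medians are built on it.

The checker in~\cite{HS18} hashes the keys into $d$ buckets and compares the
bucket sums of input and output modulo a random number. Its analysis treats the
modulus and the hashing as two sources of failure. For the second, it maps each
failing hash function to $d-1$ successful ones and proves that these are all
distinct. It then amplifies the combined bound by repetition and chooses the
range of the modulus.

We replace these steps by a single one. Let each key be placed in a random
\emph{set} of buckets. Two different sets disagree on some bucket, and this
bucket cannot look right both with and without a wrong key. The failure
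probability is therefore at most the reciprocal of the number of sets to choose
from. The only algebra involved is cancellation, which follows from the
hypothesis on $\oplus$ by the pigeonhole principle. The complete proof consists
of Lemmata~\ref{lem:cancel} and~\ref{lem:prob} and the paragraph after them.

Table~\ref{tbl:results} summarizes the results. Its first row is the theorem
of~\cite{HS18}. The other rows play no part in its proof. They give a variant
with less communication and describe what happens for other reduce functions.

\begin{table}[ht]
  \caption{Results for $n$ pairs on $p$ processing elements with word size $w$,
    startup cost $\alpha$, cost per bit $\beta$, and failure probability
    $\delta$. Here $d\geq2$ is a parameter and $t=\ceil{\log_d(1/\delta)}$.}
  \label{tbl:results}
  \centering\small\medskip
  \begin{tabular}{lll}\toprule
    \textbf{Reduce Function} & \textbf{Cost of Checking} & \\\midrule
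    Fixed width, $x\oplus y\neq x$ for $y\neq0$
      & $\mathcal{O}((n/p+\beta dw)\,t+\alpha\log p)$
      & Theorem~\ref{thm:main}\\[2pt]
    The same, with $d$ a power of two
      & $\mathcal{O}((n/p+d+\beta w\log d)\,t+\alpha\log p)$
      & Corollary~\ref{cor:fold}\\[2pt]
    Cancellative, partial sums of $\Oh{w}$ bits
      & as in the two rows above
      & Corollary~\ref{cor:unbounded}\\[2pt]
    Not cancellative
      & $\Omega(n)$ bits for $p=2$, $\delta=1/3$, $w\geq\log n$
      & Theorem~\ref{thm:lower}\\\bottomrule
  \end{tabular}
\end{table}

\section{Preliminaries}\label{s:prelim}

We work in the model of~\cite{HS18}. There are $p$ processing elements (PEs)
with words of $w$ bits, and a message of $m$ bits costs $\alpha+\beta m$. Both
$\alpha$ and $\beta$ are variables, so the coefficient of $\beta$ in a running
time bounds the communication volume of each PE. We write $a..b$ for
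$\{a,\ldots,b\}$ and $\log$ for $\log_2$.

\paragraph{Reduce Functions} Keys and values occupy a constant number of words.
In particular, the values come from a finite set $V$ of \emph{fixed-width
integers}. A \emph{reduce function} is a map $\oplus:V\times V\to V$ that can be
evaluated in constant time. Throughout, it is associative and commutative and has
a neutral element, written $0$. Section~\ref{s:more} considers infinite $V$.

\paragraph{Input and Output} The input consists of $n$ $(\mathit{key},
\mathit{value})$-pairs. The \emph{aggregate} of a key is the $\oplus$-sum of its
values, where an empty sum is $0$. The output to be checked lists at most one
\emph{asserted value} per key, and an unlisted key has asserted value $0$. As
in~\cite{HS18}, the output is \emph{incorrect} if the asserted value of some key
differs from its aggregate. Each PE holds $\Oh{n/p}$ pairs of the input and of
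the output, which are otherwise distributed arbitrarily. No certificate is
provided.

\paragraph{Error Model} A checker must accept every correct output. It has
\emph{failure probability} at most $\delta$ if it accepts each incorrect output
with probability at most $\delta$.

\paragraph{Collective Communication} If every PE holds a table of $m$ values, a
\emph{reduction} delivers their entrywise $\oplus$-sum to PE~1 in time
$\Oh{\beta wm+\alpha\log p}$~\cite{SST09}. Following the accounting
in~\cite{HS18}, this cost also covers the $\Oh{m}$ local steps needed to
initialize, combine, and compare such tables.

\paragraph{Hashing} The PEs share random hash functions from the keys to $1..d$,
where $d$ fits into a word. Each evaluation takes constant time. All hash values
are uniform, mutually independent, and independent of the input and the output.

\section{Related Work}

Probabilistic checkers go back to Freivalds~\cite{Fre77} and to Blum and
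Kannan~\cite{BK95}. The usual analysis of Freivalds' test for matrix products
fixes all random choices except one that touches an error. We use this
well-known device as well.

The closest work is~\cite{HS18}, from which we take the problem, the model, and
the idea of comparing bucket sums. The injection in its Lemma~2 already moves a
single wrong key between buckets. That step relies on cancellation without
deriving it, and our Lemma~\ref{lem:cancel} supplies the derivation. Checking is
also the subject of the third part of Hübschle-Schneider's
dissertation~\cite{Hub20}. We have not compared our proof with that text, and
our remarks refer to~\cite{HS18} only.

Bellare, Garay, and Rabin~\cite{BGR98} verify many exponentiations in a group at
once, using among others a \emph{random subset test} and a \emph{bucket test}.
Lemma~\ref{lem:prob} is a common form of the arguments for random subsets and
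random buckets, and we claim no new probabilistic technique. The table with one
hash function per row is that of the Count-Min sketch~\cite{CM05}.

For ordinary addition, Yi et al.~\cite{YLC09} verify grouped sums on data
streams by polynomial identity testing. This gives very small fingerprints, but
it relies on field arithmetic and on counting the roots of a polynomial. It does
not apply as it stands when all one can do with the values is to evaluate a
given~$\oplus$.

\section{Count and Sum Aggregation}\label{s:sumagg}

The requirement that~\cite{HS18} places on the reduce function is
\begin{equation}\label{eq:hyp}
  x\oplus y\neq x\qquad\text{for all }x,y\in V\text{ with }y\neq0.
\end{equation}
Exclusive or and wrap-around addition satisfy it. Ordinary sums and counts are
covered by the latter: if aggregates and asserted values are less than $2^{cw}$
in absolute value for a constant $c$, then they agree if and only if they agree
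in arithmetic with $cw+1$ bits.

\begin{thm}[{\cite[Theorem~1]{HS18}}]\label{thm:main}
  Let $\oplus$ be a reduce function on fixed-width integers that
  satisfies~\eqref{eq:hyp}, let $d\geq2$ be an integer, and let $0<\delta<1$.
  Then $\oplus$-aggregation of $n$ pairs has a checker with failure probability
  at most $\delta$ and running time\footnote{In~\cite{HS18}, the rounding
    appears in the proof and is left implicit in the statement.}
  \[
    \Oh{\left(\frac np+\beta dw\right)\ceil{\log_d\frac1\delta}+\alpha\log p}.
  \]
\end{thm}

The checker uses a finite set $B$ of \emph{buckets} and a nonempty family $\F$
of subsets of $B$, which we call \emph{placements}. Each key $k$ independently
receives a uniformly random placement $h(k)\in\F$. The \emph{table} of a list of
pairs is obtained by adding, for each pair $(k,v)$, the value $v$ to every
bucket in $h(k)$. The checker accepts if input and output have the same table;
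see Algorithm~\ref{alg:check}.

\begin{figure}[ht]
\begin{tabbing}
  \hspace{2em}\=\hspace{2em}\=\hspace{2em}\=\kill
  \>\textbf{def} table($L$)\\
  \>\>$T[b]:=0$ for all $b\in B$\\
  \>\>\textbf{foreach} local pair $(k,v)$ of $L$ and each $b\in h(k)$\\
  \>\>\>$T[b]:=T[b]\oplus v$\\
  \>\>\textbf{return} the entrywise $\oplus$-sum of $T$ over all PEs
      \`-- one reduction\\[6pt]
  \>\textbf{accept} if and only if table(input) $=$ table(output)
      \`-- at PE 1
\end{tabbing}
\caption{The checker. All PEs use the same random function $h$ from keys to $\F$.}
\label{alg:check}
\end{figure}

We call $\oplus$ \emph{cancellative} if $x\oplus a=x\oplus a'$ always implies
$a=a'$.

\begin{lem}\label{lem:cancel}
  A reduce function on a finite set that satisfies~\eqref{eq:hyp} is
  cancellative.
\end{lem}
\begin{proof}
  Write $jx$ for the $\oplus$-sum of $j$ copies of $x$. The sequence
  $x,2x,3x,\ldots$ repeats a value, so $ix\oplus jx=ix$ for some $i,j\geq1$, and
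  $jx=0$ by~\eqref{eq:hyp}. Adding $(j-1)x$ to both sides of
  $x\oplus a=x\oplus a'$ gives $a=a'$.
\end{proof}

\begin{lem}\label{lem:prob}
  If $\oplus$ is cancellative, then Algorithm~\ref{alg:check} is a checker with
  failure probability at most $1/|\F|$.
\end{lem}
\begin{proof}
  A key contributes its aggregate to its buckets in the input table, and its
  asserted value to the same buckets in the output table. Hence a correct output
  is accepted.

  Now let key $k$ have aggregate $a$ and asserted value $a'\neq a$, and fix the
  placements of all other keys. Suppose that two different placements of $k$
  both lead to acceptance. Take a bucket that belongs to exactly one of them,
  and let $x$ and $x'$ be what the other keys contribute to it in the two
  tables. The placement without this bucket gives $x=x'$, and the one with it
  gives $x\oplus a=x'\oplus a'$. Cancelling yields $a=a'$, a contradiction. So
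  at most one of the $|\F|$ equally likely placements of $k$ leads to
  acceptance.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
  Take $t=\ceil{\log_d(1/\delta)}$ rows of $d$ buckets each. Let a placement
  consist of one bucket from every row, chosen by a separate hash function for
  each row. Then $|\F|=d^t\geq1/\delta$, so the failure probability is at most
  $\delta$ by Lemmata~\ref{lem:cancel} and~\ref{lem:prob}. Each PE spends time
  $\Oh{t}$ on each of its $\Oh{n/p}$ pairs, and the two reductions of $dt$
  values take time $\Oh{\beta wdt+\alpha\log p}$.
\end{proof}

The random modulus in~\cite{HS18} serves to shorten the table entries.
Theorem~\ref{thm:main} has no use for it, because its bound already allows
$\Oh{w}$ bits per entry. Leaving it out also avoids an error. Lemma~2
of~\cite{HS18} claims failure probability at most $1/\hat r+1/d$ for a uniform
modulus from $\hat r+1..2\hat r$. But for $\hat r=8$, a sum that is off by
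$\operatorname{lcm}(9,\ldots,16)=720\,720$ is always accepted.

\paragraph{Optimizations} Lemma~\ref{lem:prob} depends only on the number of
placements. We can thus shrink the table by allowing all subsets of $B$, as in
the random subset test~\cite{BGR98}. To keep the local work low, we first collect
values with equal bit patterns, a standard trick from the evaluation of products
of powers (cf.~\cite{Pip76}).

\begin{cor}\label{cor:fold}
  If $d$ is a power of two, then the term $\beta dw$ in Theorem~\ref{thm:main}
  can be replaced by $d+\beta w\log d$.
\end{cor}
\begin{proof}
  Each PE fills its $t$ rows as before, with the columns numbered $0..d-1$.
  Before communicating, it replaces each row by $\log d$ sums, where sum $i$
  ranges over the columns whose number has bit $i$ set. This takes time
  $\Oh{d}$ per row: sum the upper half to obtain the entry for the top bit, add
  the upper half entrywise to the lower half, and recurse on the lower half.

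  A key contributes to sum $i$ of a row exactly if bit $i$ of its column in that
  row is set. These bits are uniform and independent. We are therefore running
  Algorithm~\ref{alg:check} with $t\log d$ buckets and all $2^{t\log d}=d^t$
  subsets as placements, and Lemma~\ref{lem:prob} applies.
\end{proof}

For $d\leq1/\delta$, the communication volume is now $\Oh{w\log(1/\delta)}$,
regardless of $d$.

\section{Further Reduce Functions}\label{s:more}

Theorem~1 of~\cite{HS18} speaks of a reduce function on integers, and the fixed
width comes from the model of that paper. One may ask whether it can be dropped.
In this section, $V$ is therefore allowed to be infinite.

\subsection{Cancellative Functions}

We used the fixed width only to obtain cancellation and to bound the size of a
table entry. The same proofs hence give the following.

\begin{cor}\label{cor:unbounded}
  Let $\oplus$ be a cancellative reduce function on any set of integers. Suppose
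  that all partial $\oplus$-sums of the input values, and all those of the
  asserted values, fit into $\Oh{w}$ bits and can be combined in constant time.
  Then the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:fold} hold.
\end{cor}

\subsection{Other Functions}

Without cancellation, no checker achieves these bounds. We show this by a
routine reduction from \emph{set disjointness}: two parties who hold
$X,Y\subseteq1..m$ must exchange $\Omega(m)$ bits in the worst case to decide
whether $X\cap Y=\emptyset$ with error probability at most $1/3$, even if they
share random bits~\cite{KS92,Raz92}.

\begin{thm}\label{thm:lower}
  Let $\oplus$ be a reduce function that is not cancellative, let $n$ be even,
  and let $w\geq\log n$. Every checker for $\oplus$-aggregation of $n$ pairs on
  two PEs with failure probability at most $1/3$ communicates $\Omega(n)$ bits
  in the worst case.
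\end{thm}
\begin{proof}
  Choose $x$ and $a\neq a'$ with $x\oplus a=x\oplus a'$. Let PE~1 know $X$ and
  PE~2 know $Y$, both subsets of $1..n/2$. For each key $k\in1..n/2$, they create
  the following pairs without communicating.
  \begin{itemize}
  \item PE~1 creates input $(k,0)$ and output $(k,a)$ if $k\in X$. Otherwise, it
    creates input $(k,x)$ and output $(k,x\oplus a)$.
  \item PE~2 creates input $(k,a')$ if $k\in Y$, and input $(k,a)$ otherwise.
  \end{itemize}
  For $k\notin X$, the asserted value is right whichever pair PE~2 creates. For
  $k\in X$, it is right exactly if $k\notin Y$. So the output is correct if and
  only if $X\cap Y=\emptyset$, and the checker decides set disjointness.
\end{proof}

On unbounded integers, condition~\eqref{eq:hyp} does not imply cancellation. Let
$0$ be neutral and put $x\oplus y=|x|+|y|$ for nonzero $x,y\in\mathbb{Z}$. This
operation is commutative. It is associative because three nonzero values give
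$|x|+|y|+|z|$ under either bracketing, and it satisfies~\eqref{eq:hyp} because
$|x\oplus y|>|x|$ for $y\neq0$. Yet $1\oplus1=1\oplus(-1)$. For $p=d=2$,
$\delta=1/3$, and $w=\ceil{\log n}$, checking therefore takes $\Omega(n)$ bits,
whereas the bound of Theorem~\ref{thm:main} allows only $\Oh{\log n}$. Thus the
theorem would be false if it were read as a statement about arbitrary operations
on $\mathbb{Z}$ that satisfy~\eqref{eq:hyp}.

The minimum of fixed-width integers, whose neutral element is the largest value,
is not cancellative either, since $\min(1,1)=\min(1,2)$. Hübschle-Schneider and
Sanders ask whether minimum aggregation can be checked with sublinear
communication. For a distributed output without a certificate,
Theorem~\ref{thm:lower} shows that it cannot.

\section{Conclusions}

The sum aggregation checker works because a bucket cannot look right both with
and without a wrong key. This proves the theorem of~\cite{HS18} in a few lines
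and leaves the layout of the buckets free. Beyond the axioms of a reduce
function, the argument uses only cancellation, and without cancellation no
checker in this model has sublinear communication.

\subsubsection*{Future Work}
Like the analysis in~\cite{HS18}, ours assumes fully random hash functions. An
equally short argument for a practical family with short seeds would be useful.
We have not run experiments, so it remains to be seen whether
Corollary~\ref{cor:fold} pays off in an implementation.

\end{document}
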